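\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\nmsq}[1]{\|#1\|_2^2}
\newcommand{\AF}{\|A\|_F}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[GRK with anchored momentum]{On the convergence of the greedy randomized Kaczmarz method beyond the smallest singular value}
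\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Su, Han, Zeng and Xie proved that the greedy randomized Kaczmarz (GRK) method converges linearly along every sample path, with iteration complexity $O(\AF^2\sigma_{\min}^{-2}\log\varepsilon^{-1})$. We keep their row selection rule and add an adaptive momentum term built from $\ell$ stored vectors. The new method satisfies their estimate at every step. In addition, it has a deterministic linear rate governed by the mean of the $\ell$ smallest squared nonzero singular values, and $\sigma_{\min}$ enters its complexity only through a logarithm. It needs no spectral information. An accelerated variant, which takes an estimate of one singular value as input, replaces the factor $\sqrt m\AF/\sigma_{\min}$ of the accelerated randomized Kaczmarz method by $\sqrt m\AF/\sigma_{p+1}$, again deterministically. Here $\sigma_{p+1}$ is the $(p+1)$-th smallest nonzero singular value and $O(p)$ vectors are stored. We also show that no row selection rule can give such bounds to the plain Kaczmarz iteration.
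\end{abstract}

\maketitle

\section{Introduction}

Consider a consistent linear system
\[
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\]
whose rows $a_1^\top,\dots,a_m^\top$ are nonzero. A step of the Kaczmarz method \cite{Kac} picks an index $i_k$ and moves the iterate to the nearest point of the corresponding hyperplane,
\begin{equation}\label{eq:kac}
x^{(k+1)}=x^{(k)}-\frac{\inn{a_{i_k},x^{(k)}}-b_{i_k}}{\nmsq{a_{i_k}}}\,a_{i_k}.
\end{equation}
Let $\xs$ be the solution nearest to $x^{(0)}$, and list the nonzero singular values of $A$ in \emph{increasing} order, $0<\sigma_1\le\dots\le\sigma_r$. Strohmer and Vershynin \cite{SV} showed that if rows are sampled in proportion to their squared norms, then the expected squared error contracts by the factor $1-\sigma_1^2/\AF^2$.

The \emph{greedy randomized Kaczmarz} (GRK) method of Bai and Wu \cite{BW,BW2} samples only among rows with large residuals. In the form given by Su, Han, Zeng and Xie \cite{SHZX}, the index $i_k$ is drawn with arbitrary probabilities from
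\begin{equation}\label{eq:Sk}
\Sk=\left\{i:\ \frac{|\inn{a_i,x^{(k)}}-b_i|^2}{\nmsq{a_i}}\ge
\theta\max_{j\in[m]}\frac{|\inn{a_j,x^{(k)}}-b_j|^2}{\nmsq{a_j}}
+(1-\theta)\frac{\nmsq{Ax^{(k)}-b}}{\Gamma_k}\right\}.
\end{equation}
Here $\theta\in[0,1]$, the standard value being $1/2$, and $\Gamma_k\le\AF^2$ is the sum of $\nmsq{a_i}$ over the equations that $x^{(k)}$ violates. Theorem 2.2 of \cite{SHZX} states that every realization of the iterates satisfies
\begin{equation}\label{eq:source}
\nmsq{x^{(k+1)}-\xs}\le\Big(1-\frac{\sigma_1^2}{\Gamma_k}\Big)\nmsq{x^{(k)}-\xs}.
\end{equation}
As in that paper, we call such a bound \emph{deterministic}. The same authors prove deterministic convergence with heavy ball momentum. They point out that the rate they obtain is no better than the rate without momentum, and they propose adaptive momentum as a topic for further study.

Several results improve on \eqref{eq:source}. Projecting onto the last two hyperplanes gives the factor $1-\sigma_1^2/((1-\chi^2)\gamma_2)$ \cite{GMIRK}, where $\chi$ is the smallest absolute cosine between two rows and $\gamma_2$ is $\AF^2$ minus the two smallest squared row norms. Greedy rules also admit rates in terms of a Hoffman-type constant \cite{Nut,GMMN}. The accelerated randomized Kaczmarz method needs $O(\sqrt m\AF\sigma_1^{-1}\log\varepsilon^{-1})$ steps to reach expected relative error $\varepsilon$ \cite{LS,LW}, and $\sqrt m\AF$ can be lowered to $\sum_i\nm{a_i}$ \cite{AQRY}. Subspace constraints and block methods remove the \emph{largest} singular values from the bounds \cite{LR,DNRY}. All of these estimates deteriorate polynomially when the single value $\sigma_1$ tends to zero. Ke and Luo \cite{KL} recently obtained rates that are uniform over a family of nearly singular systems with a two-block structure, by supplying an approximate kernel to the method.

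In this paper we show that a momentum term can find the slow directions by itself, however the rows are drawn from $\Sk$. We introduce the \emph{anchored} GRK (aGRK) method, which stores $\ell$ additional vectors and has a free constant $q\in(0,1)$. Put
\begin{equation}\label{eq:mean}
\bar\sigma_\ell^2=\frac{\sigma_1^2+\dots+\sigma_\ell^2}{\ell},\qquad
\Lambda_\ell=\sum_{j=1}^{\ell}\log_+\frac{\bar\sigma_\ell^2}{\sigma_j^2}.
\end{equation}
Theorem \ref{thm:main} shows that the aGRK iterates satisfy \eqref{eq:source} and also
\begin{equation}\label{eq:main}
\nmsq{x^{(k)}-\xs}\le \exp\big(c_q(\ell+\Lambda_\ell)\big)
\Big(1+q^2\frac{\bar\sigma_\ell^2}{\AF^2}\Big)^{-k}\nmsq{x^{(0)}-\xs},
\end{equation}
where $c_q$ depends only on $q$. Already for $\ell=2$, the iteration complexity changes from
\[
O\Big(\frac{\AF^2}{\sigma_1^2}\log\frac1\varepsilon\Big)
\qquad\text{to}\qquad
O\Big(\frac{\AF^2}{\sigma_2^2}\log\frac{2\sigma_2}{\sigma_1\varepsilon}\Big).
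\]
The same mechanism combines with square-root acceleration. With $\ell=2p$ and a lower estimate of $\sigma_{p+1}$ that is accurate within a constant factor, Theorem \ref{thm:acc} gives the deterministic bound
\[
O\bigg(\min\Big\{\frac{\AF^2}{\sigma_{p+1}^2},\frac{\sqrt m\AF}{\sigma_{p+1}}\Big\}
\Big(\sum_{j=1}^p\log\frac{2\sigma_{p+1}}{\sigma_j}+\log\frac1\varepsilon\Big)\bigg)
\]
on the number of single-row steps. The amortized cost of each step has the same order as that of a GRK step.

Bounds of this shape are classical for the conjugate gradient method, which uses all rows at each iteration \cite{AL}. They are proved by constructing a polynomial that vanishes at the small eigenvalues. That argument is not available here, because a greedy step is a nonlinear map and may even be chosen by an adversary. We start instead from the observation of \cite{SHZX} that the length $\delta_k$ of a greedy step is at least $\nm{Ax^{(k)}-b}/\AF$. It follows that
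\[
\nm{A(x^{(k)}-x^{(h)})}\le\AF(\delta_h+\delta_k).
\]
So two short steps taken far apart reveal a direction on which $A$ is small. We keep every step orthogonal to the displacement from an earlier iterate $x^{(h)}$, called the anchor. Then either the step lengths decay geometrically, or the displacement grows geometrically, or such a direction appears and is stored. The stored directions are orthonormal, which limits their number. A determinant inequality limits the total duration of the growth phases.

The building blocks have a long history. The orthogonality to the displacement from a fixed point is that of Haugazeau's method \cite{Hau}. Minimizing the error over recent directions is the principle of adaptive heavy ball momentum \cite{ZHSX} and of Gearhart--Koshy acceleration \cite{Rie}. Deflation \cite{Nic} and augmentation by differences of iterates \cite{BJM} are standard for Krylov methods. To our knowledge, the rule that decides which displacements to keep and the resulting rates are new.

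\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, $\log_+t=\max\{0,\log t\}$, $\cR=\operatorname{Range}(A^\top)$ and $r=\dim\cR$. For a positive semidefinite matrix $H$, let $\|v\|_H^2=\inn{v,Hv}$. We have $\xs=A^\dagger b+(I-A^\dagger A)x^{(0)}$, and we set
\[
e^{(k)}=x^{(k)}-\xs,\qquad E_k=\nmsq{e^{(k)}}.
\]
Thus $e^{(0)}\in\cR$. If a method reaches $\xs$, all later iterates are taken to be $\xs$.

We use two standard facts \cite{HJ}. By Hadamard's inequality, the determinant of a positive semidefinite matrix is at most the product of its diagonal entries. By Cauchy interlacing, if $M$ is symmetric and $Q$ has orthonormal columns, then the $j$-th smallest eigenvalue of $Q^\top MQ$ is at least the $j$-th smallest eigenvalue of $M$.

\subsection{Organization}
Section 2 presents the aGRK method and proves \eqref{eq:main}. Section 3 treats the accelerated variant. Section 4 contains two lower bounds, and Section 5 lists limitations and open questions.

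\section{Anchored greedy randomized Kaczmarz method}

The method is stated in Algorithm \ref{alg:main}. Its state consists of an anchor index $h$, a list $\cW$ of at most $\ell-1$ orthonormal vectors, and a threshold $\tau$.

\begin{algorithm}[htpb]
\caption{Anchored greedy randomized Kaczmarz (aGRK) method}\label{alg:main}
\textbf{Input:} $A$, $b$, $x^{(0)}$, $\ell\in[r]$, $q\in(0,1)$, $\theta\in[0,1]$. Set $k=h=0$, $\tau=1$, $\cW=\emptyset$.
\begin{enumerate}
\item[1:] If $Ax^{(k)}=b$, stop. Otherwise choose $i_k\in\Sk$ by any rule, random or not, and set
\[
g^{(k)}=a_{i_k},\qquad \rho_k=\inn{a_{i_k},x^{(k)}}-b_{i_k}.
\]
\item[2:] Let $\cU_k=\Span(\cW\cup\{x^{(k)}-x^{(h)}\})$, and let $d^{(k)}$ be the orthogonal projection of $g^{(k)}$ onto $\cU_k^\perp$. Set
\[
x^{(k+1)}=x^{(k)}-\frac{\rho_k}{\nmsq{d^{(k)}}}\,d^{(k)},\qquad
\delta_k=\nm{x^{(k+1)}-x^{(k)}},\qquad t_k=\nm{x^{(k)}-x^{(h)}}.
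\]
\item[3:] (Storage test.) If $\delta_h+\delta_k\le\sqrt\tau\,t_k$, append $(x^{(k)}-x^{(h)})/t_k$ to $\cW$ and set $h=k$. If this makes $|\cW|=\ell$, empty $\cW$ and replace $\tau$ by $q\tau$.
\item[4:] (Restart test.) If the storage test failed and $(1+q\tau)^{k-h}\delta_k^2\le\delta_h^2$, set $h=k$.
\item[5:] Increase $k$ by one and go to Step 1.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem:cost}
When $\cW$ is empty, Step 2 has the form $x^{(k+1)}=x^{(k)}-\alpha_ka_{i_k}+\beta_k(x^{(k)}-x^{(h)})$. This is a heavy ball step with the anchor in place of the previous iterate. Steps 2--4 add $O(\ell n)$ operations to a GRK iteration. If the residual is updated from the columns of $AA^\top$, as in \cite{BW}, one also keeps the images under $A$ of the stored vectors. A whole iteration then costs $O(\ell(m+n))$ operations. Section 3 removes the factor $\ell$.
\end{remark}

The analysis uses very little about Step 1. We isolate what is needed, since Section 3 will use other directions $g^{(k)}$.

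\begin{assumption}\label{ass}
$N$ is a norm on $\cR$, and $M$ is a symmetric positive definite operator on $\cR$ with eigenvalues $\mu_1\le\dots\le\mu_r$, such that $N(v)^2\ge\inn{v,Mv}$ for all $v\in\cR$. Whenever $0\ne e^{(k)}\in\cR$, Step 1 returns a nonzero $g^{(k)}\in\cR$ and the number $\rho_k=\inn{g^{(k)},e^{(k)}}$, and
\[
|\rho_k|\ge\nm{g^{(k)}}\,N(e^{(k)}).
\]
\end{assumption}

Let $h_k$ and $\tau_k$ denote the values of $h$ and $\tau$ at the \emph{start} of iteration $k$. Under Assumption \ref{ass} the method is well defined. To see this, we show by induction that at the start of iteration $k$,
\begin{equation}\label{eq:inv}
e^{(k)}\in\cR,\qquad \cU_k\subseteq\cR,\qquad e^{(k)}\perp\cU_k,
\end{equation}
and that the vectors of $\cW$ are orthonormal and orthogonal to $x^{(k)}-x^{(h_k)}$. This is clear for $k=0$. If it holds for $k$ and $e^{(k)}\neq0$, then $\inn{d^{(k)},e^{(k)}}=\rho_k\ne0$. Hence $d^{(k)}\ne0$, and $e^{(k+1)}$ is the orthogonal projection of $e^{(k)}$ onto the complement of $\cU_k\oplus\Span\{d^{(k)}\}$. This sum lies in $\cR$ and contains $\cU_{k+1}$, whatever the outcome of the two tests. The claim about $\cW$ persists because $d^{(k)}\perp\cU_k$.

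These orthogonality relations and $\nm{d^{(k)}}\le\nm{g^{(k)}}$ give
\begin{equation}\label{eq:basic}
E_{k+1}=E_k-\delta_k^2,\qquad
\delta_k\ge\frac{|\rho_k|}{\nm{g^{(k)}}}\ge N(e^{(k)}),\qquad
t_k^2=\sum_{j=h_k}^{k-1}\delta_j^2\le E_{h_k}.
\end{equation}

\subsection{Deterministic convergence}
Assumption \ref{ass} is in force in the next three lemmas. Define
\begin{equation}\label{eq:const}
\eta=1-\sqrt q,\qquad B=2\exp(4q\eta^{-4}),\qquad c_q=\frac{2\log(B/q)+8}{1-q},
\end{equation}
and
\[
L(\tau)=\sum_{j=1}^{\ell}\log_+\frac{\tau}{\mu_j}.
\]
The first lemma says that an anchor can stay in place for a long time only if the iterates move away from it geometrically.

\begin{lemma}\label{lem:growth}
For $k\ge1$, with $h=h_k$ and $\tau=\tau_k$,
\[
(1+q\tau)^{k-h}\le B\max\Big\{1,\frac{\tau t_k^2}{\delta_h^2}\Big\}.
\]
\end{lemma}

\begin{proof}
For $h\le j\le k$ put $\pi_j=(1+q\tau)^{j-h}$ and $s_j=\sqrt\tau\,\nm{x^{(j)}-x^{(h)}}/\delta_h$. For $h\le j<k$ put $u_j=\delta_j/\delta_h$. By \eqref{eq:basic}, $s_h=0$ and $s_{j+1}^2=s_j^2+\tau u_j^2$. At every iteration $j$ with $h<j<k$, both tests were made with anchor $h$ and threshold $\tau$, and both failed. Therefore
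\begin{equation}\label{eq:failed}
u_j^2\ge\pi_j^{-1}\quad\text{and}\quad u_j\ge s_j-1\qquad(h\le j<k),
\end{equation}
the case $j=h$ being trivial. Summing the first inequality gives $s_j^2\ge q^{-1}(1-\pi_j^{-1})$.

We claim that $u_j\ge\eta/2$ for $h\le j<k$. If $\pi_j\le1/\eta$, then $u_j\ge\sqrt\eta$. Otherwise, since $q=(1-\eta)^2$, we have $s_j^2\ge(1-\eta)^{-1}\ge(1+\eta/2)^2$, and the second inequality in \eqref{eq:failed} applies. The claim gives $s_j^2\ge(j-h)\tau\eta^2/4$, and hence
\begin{equation}\label{eq:pi}
\pi_j\le\exp\big(q\tau(j-h)\big)\le\exp(4qs_j^2/\eta^2).
\end{equation}

We now prove $\pi_j\le B\max\{1,s_j^2\}$ by induction, starting from $\pi_h=1$. Let $h\le j<k$. If $s_j\le1/\eta$, then $\pi_{j+1}\le2\pi_j\le B$ by \eqref{eq:pi}. If $s_j>1/\eta$, then $u_j\ge s_j-1\ge\sqrt q\,s_j$. So $s_{j+1}^2\ge(1+q\tau)s_j^2$, and $\pi_{j+1}\le(1+q\tau)Bs_j^2\le Bs_{j+1}^2$.
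\end{proof}

We divide the run into stages according to the threshold. Let $K_0=0$, and for $\nu\ge1$ let $K_\nu$ be the iteration at which the threshold is lowered to $q^\nu$, with $K_\nu=\infty$ if this never happens. \emph{Stage $\nu$} consists of the iterations $K_\nu<k\le K_{\nu+1}$. It begins with $\cW=\emptyset$ and $h=K_\nu$.

\begin{lemma}\label{lem:volume}
Suppose that the storage test succeeds at iterations $k_1<\dots<k_p$ of one stage with threshold $\tau$, and let $w_1,\dots,w_p$ be the vectors appended. These vectors are orthonormal, $N(w_j)^2\le\tau$ for each $j$, and
\[
\prod_{j=1}^p\frac{t_{k_j}^2}{\delta_{h_{k_j}}^2}\le\prod_{j=1}^p\frac1{\mu_j}.
\]
\end{lemma}

\begin{proof}
Orthonormality was shown with \eqref{eq:inv}. Let $z_j=e^{(h_{k_j})}$, so that $t_{k_j}w_j=e^{(k_j)}-z_j$. By \eqref{eq:basic} and the storage test,
\[
t_{k_j}N(w_j)\le\delta_{k_j}+\delta_{h_{k_j}}\le\sqrt\tau\,t_{k_j}.
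\]

We have $w_i\in\cU_k$, and so $w_i\perp e^{(k)}$, for all $k_i\le k\le k_p$. If $i<j$, then $k_i\le h_{k_j}<k_j$, and therefore $\inn{w_i,z_j}=0$. Also $\inn{w_j,z_j}=\inn{w_j,e^{(k_j)}}-t_{k_j}=-t_{k_j}$. Put $Q=[w_1,\dots,w_p]$ and $Z=[z_1,\dots,z_p]$. Then $Q^\top Z$ is triangular, and
\[
\det(Z^\top Z)\ge\det(Z^\top QQ^\top Z)=\prod_{j=1}^pt_{k_j}^2>0 .
\]
Now use \eqref{eq:basic}, Hadamard's inequality, and interlacing for an orthonormal basis of the range of $Z$:
\[
\prod_{j=1}^p\delta_{h_{k_j}}^2\ge\prod_{j=1}^p\inn{z_j,Mz_j}\ge\det(Z^\top MZ)\ge\mu_1\cdots\mu_p\det(Z^\top Z).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stage}
Let $k$ belong to stage $\nu$, and write $K=K_\nu$ and $\tau=q^\nu$. Then
\[
E_{h_k}\le D(\tau)\,(1+q\tau)^{-(k-K)}E_{h_K},\qquad
\text{where } D(\tau)=q^{-1}B^\ell\exp(4L(\tau)).
\]
\end{lemma}

\begin{proof}
We follow the quantity $\Psi(h)=(1+q\tau)^{h-K}\delta_h^2$ as the anchor $h$ moves. At the beginning of the stage it equals $\delta_K^2$. A move caused by the restart test does not increase it.

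Suppose that the storage test succeeds at an iteration $j$ with $K<j<k$, and put $s=\sqrt\tau\,t_j/\delta_{h_j}$. The test says that $s\ge1+\delta_j/\delta_{h_j}$. By Lemma \ref{lem:growth}, this move multiplies $\Psi$ by
\[
(1+q\tau)^{j-h_j}\,\frac{\delta_j^2}{\delta_{h_j}^2}\le Bs^2\cdot s^2 .
\]
The number $p$ of such iterations is at most $\ell-1$, because the $\ell$-th success ends the stage. Lemma \ref{lem:volume} therefore gives
\begin{equation}\label{eq:Psi}
\Psi(h_k)\le\delta_K^2\,B^p\prod_{j=1}^p\Big(\frac\tau{\mu_j}\Big)^2\le\delta_K^2\,B^{\ell-1}\exp(2L(\tau)).
\end{equation}

By \eqref{eq:basic}, $t_k^2\le E_{h_k}\le\delta_{h_k}^2/\mu_1$. A second use of Lemma \ref{lem:growth} gives
\[
(1+q\tau)^{k-h_k}\le B\max\{1,\tau/\mu_1\}\le B\exp(L(\tau)).
\]
Combining these bounds with \eqref{eq:Psi}, we obtain
\[
(1+q\tau)^{k-K}E_{h_k}\le(1+q\tau)^{k-h_k}\frac{\Psi(h_k)}{\mu_1}\le\frac{\delta_K^2}{\mu_1}\,B^\ell\exp(3L(\tau)).
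\]
Finally, $\delta_K^2\le(\tau/q)E_{h_K}$. For $\nu=0$ this holds because $\delta_0^2\le E_0$. For $\nu\ge1$ it holds because the storage test succeeded at iteration $K$ with threshold $\tau/q$, and $t_K^2\le E_{h_K}$. Since $\tau/\mu_1\le\exp(L(\tau))$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:general}
Run Algorithm \ref{alg:main} with Step 1 replaced by any rule that satisfies Assumption \ref{ass}. Let $\omega\in(0,1]$ be such that every orthonormal system of $\ell$ vectors in $\cR$ contains a vector $w$ with $N(w)^2\ge\omega$. Then
\[
E_k\le\exp\big(c_q(\ell+L(\omega))\big)(1+q^2\omega)^{-k}E_0\qquad\text{for all }k\ge0 .
\]
The condition on $\omega$ holds whenever $\omega\le(\mu_1+\dots+\mu_\ell)/\ell$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:volume}, a threshold $\tau$ is lowered only after $\ell$ orthonormal vectors with $N(w)^2\le\tau$ have been found. This forces $\tau\ge\omega$. So every threshold that occurs is at least $q\omega$. For such a threshold define
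\[
\gamma(\tau)=\frac{\log(1+q^2\omega)}{\log(1+q\tau)}\le\min\Big\{1,\frac{2q\omega}{\tau}\Big\},
\]
where we used $x/2\le\log(1+x)\le x$ on $[0,1]$. In Lemma \ref{lem:stage} the ratio $E_{h_k}/E_{h_K}$ is at most one, so it does not exceed its own power of order $\gamma(\tau)$. Hence
\[
E_{h_k}\le D(\tau)^{\gamma(\tau)}(1+q^2\omega)^{-(k-K)}E_{h_K}.
\]
For $k\ge1$ in stage $\nu$, apply this inequality to $k$, and then to $K_\nu,\dots,K_1$ in their respective stages. Since $h_0=0$,
\[
E_k\le E_{h_k}\le\exp\Big(\sum_\tau\gamma(\tau)\log D(\tau)\Big)(1+q^2\omega)^{-k}E_0,
\]
where the sum runs over the thresholds that occur.

Let $\tau_*$ be the smallest power of $q$ that is at least $q\omega$, so that $q\omega\le\tau_*<\omega$. Each threshold has the form $\tau=\tau_*q^{-i}$ with $i\ge0$. Then $\gamma(\tau)\le2q^i$ and $L(\tau)\le L(\omega)+\ell i\log(1/q)$. The sum is therefore at most
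\[
\sum_{i\ge0}2q^i\Big(\ell\log\frac Bq+4L(\omega)+4\ell i\log\frac1q\Big)
=\frac{2\ell\log(B/q)+8L(\omega)}{1-q}+\frac{8\ell q\log(1/q)}{(1-q)^2}.
\]
As $q\log(1/q)\le1-q$, this is at most $c_q(\ell+L(\omega))$.

For the last assertion, interlacing gives $\sum_{j}N(w_j)^2\ge\sum_j\inn{w_j,Mw_j}\ge\mu_1+\dots+\mu_\ell$ for any orthonormal $w_1,\dots,w_\ell\in\cR$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $x^{(0)}\in\R^n$, $\ell\in[r]$, $q\in(0,1)$ and $\theta\in[0,1]$. For every choice of the indices $i_k\in\Sk$, each step of Algorithm \ref{alg:main} satisfies \eqref{eq:source}, and for all $k\ge0$,
\[
\nmsq{x^{(k)}-\xs}\le \exp\big(c_q(\ell+\Lambda_\ell)\big)
\Big(1+q^2\frac{\bar\sigma_\ell^2}{\AF^2}\Big)^{-k}\nmsq{x^{(0)}-\xs},
\]
with $\bar\sigma_\ell$ and $\Lambda_\ell$ as in \eqref{eq:mean} and $c_q$ as in \eqref{eq:const}.
\end{theorem}

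\begin{proof}
The quotient $\nmsq{Ax^{(k)}-b}/\Gamma_k$ is a weighted average of the nonzero terms under the maximum in \eqref{eq:Sk}, so it does not exceed that maximum. Thus, as in \cite{SHZX},
\[
\frac{\rho_k^2}{\nmsq{a_{i_k}}}\ge\frac{\nmsq{Ae^{(k)}}}{\Gamma_k}\ge\frac{\nmsq{Ae^{(k)}}}{\AF^2}.
\]
So Assumption \ref{ass} holds with $M=A^\top A/\AF^2$, $N(v)^2=\inn{v,Mv}$ and $\mu_j=\sigma_j^2/\AF^2$. The first inequality, together with \eqref{eq:basic} and $\nmsq{Ae^{(k)}}\ge\sigma_1^2E_k$, gives \eqref{eq:source}. Theorem \ref{thm:general} with $\omega=\bar\sigma_\ell^2/\AF^2$ gives the second claim, since $L(\omega)=\Lambda_\ell$.
\end{proof}

\begin{remark}
The algorithm never evaluates $N$ or $M$, so a single run obeys Theorem \ref{thm:general} for all admissible choices of them. By \eqref{eq:Sk} we may keep $M$ and take the larger norm
\[
N(v)^2=\theta\max_{i\in[m]}\frac{\inn{a_i,v}^2}{\nmsq{a_i}}+(1-\theta)\frac{\nmsq{Av}}{\AF^2}.
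\]
The rate is then governed by $\omega_\ell=\min\max_jN(w_j)^2\ge\bar\sigma_\ell^2/\AF^2$, where the minimum is over orthonormal $w_1,\dots,w_\ell\in\cR$. For $\theta=1$, the number $\omega_1$ is the constant in the maximum distance rate $1-\omega_1$ of \cite{Nut}. So that rate improves in the same way, from $\omega_1$ to $\omega_\ell$.
\end{remark}

\subsection{Iteration complexity}
Let $0<\varepsilon<1$. By Theorem \ref{thm:main}, every realization has $E_k\le\varepsilon E_0$ once
\begin{equation}\label{eq:complexity}
k\ge\min\bigg\{\frac{\AF^2}{\sigma_1^2}\log\frac1\varepsilon,\ \
\frac{2\AF^2}{q^2\bar\sigma_\ell^2}\Big(c_q(\ell+\Lambda_\ell)+\log\frac1\varepsilon\Big)\bigg\}.
\end{equation}
The first entry is the complexity found in \cite{SHZX}. In the second entry we may use
\begin{equation}\label{eq:order}
\bar\sigma_\ell^2\ge\Big(1-\frac p\ell\Big)\sigma_{p+1}^2\qquad(0\le p<\ell).
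\end{equation}
With $\ell=2p$, the $p$ smallest singular values therefore affect the bound only logarithmically.

No spectral gap is needed for a gain. Suppose, for instance, that $\sigma_j$ is comparable to $j^\alpha\sigma_1$ for $j\le\ell$, with $\alpha>0$ fixed. Then $\bar\sigma_\ell$ is comparable to $\ell^\alpha\sigma_1$, and $\Lambda_\ell=O(\ell)$ because $\sum_{j\le\ell}\log(\ell/j)\le\ell$. For fixed $q$, the second entry of \eqref{eq:complexity} becomes
\[
O\Big(\frac{\AF^2}{\sigma_1^2}\cdot\frac{\ell+\log\varepsilon^{-1}}{\ell^{2\alpha}}\Big).
\]

\section{Further acceleration}

In this section the direction $g^{(k)}$ is produced by a block of greedy steps, and Steps 2--4 of Algorithm \ref{alg:main} are carried out once per block. We count \emph{row steps}. A row step selects one index, adds a multiple of that row of $A$ to a vector, and updates the image of this vector under $A$. Like a GRK step, it costs $O(m+n)$ operations when the columns of $AA^\top$ are available.

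\subsection{Greedy coordinate steps}
Let $\Phi$ be a quadratic function on $\R^m$ with Hessian $H\succeq I$. A \emph{greedy coordinate step} minimizes $\Phi$ exactly along a coordinate $i$ that maximizes $(\nabla_i\Phi)^2/H_{ii}$. This is the dual form of a greedy Kaczmarz step.

\begin{lemma}\label{lem:inner}
Starting from any $\xi^{0}$, at most $\lceil2\tr H\rceil+\lceil13\tr H\rceil$ greedy coordinate steps produce a point $\xi$ with
\begin{equation}\label{eq:stop}
13\,\nmsq{\nabla\Phi(\xi)}\le\|\xi-\xi^{0}\|_H^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi^l$ be the iterates, $\xi^\circ$ the minimizer, and $F_l=\|\xi^l-\xi^\circ\|_H^2$. Then
\[
F_l-F_{l+1}=\max_i\frac{(\nabla_i\Phi(\xi^l))^2}{H_{ii}}\ge\frac{\nmsq{\nabla\Phi(\xi^l)}}{\tr H}\ge\frac{F_l}{\tr H}.
\]
For $l\ge l_0=\lceil2\tr H\rceil$ we get $F_l\le F_0/4$, and hence $\|\xi^l-\xi^0\|_H^2\ge F_0/4$ by the triangle inequality. Moreover $\sum_{l\ge l_0}\nmsq{\nabla\Phi(\xi^l)}\le(\tr H)F_0/4$. So one of the first $\lceil13\tr H\rceil$ indices $l\ge l_0$ has $13\nmsq{\nabla\Phi(\xi^l)}\le F_0/4$.
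\end{proof}

The right side of \eqref{eq:stop} equals $\inn{\xi-\xi^0,\nabla\Phi(\xi)-\nabla\Phi(\xi^0)}$, so the condition can be checked in $O(m)$ operations.

\subsection{The proposed method}
Fix $\hat\sigma\in(0,\AF]$ and put $\kappa=\AF/\hat\sigma$ and $G=AA^\top$. For a point $x$ with $0\neq e=x-\xs\in\cR$, let
\[
f(y)=\tfrac12\nmsq{e-A^\top y},\qquad y\in\R^m .
\]
The gradient $\nabla f(y)=Gy-(Ax-b)$ is computable without $\xs$. Algorithm \ref{alg:dir} returns a direction $g$ and the number $\rho=\inn{g,e}$. The \emph{accelerated aGRK method} is Algorithm \ref{alg:main} with $q=1/4$, in which $(g^{(k)},\rho_k)$ is the output of Algorithm \ref{alg:dir} at $x=x^{(k)}$.

\begin{algorithm}[htpb]
\caption{Search direction from a block of greedy steps}\label{alg:dir}
\textbf{Case 1: $\kappa^2\le m$.}
\begin{enumerate}
\item[1:] From $z_0=x$, make $J=\lceil\kappa^2\rceil$ plain GRK steps \eqref{eq:kac}--\eqref{eq:Sk}, obtaining $z_1,\dots,z_J$.
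\item[2:] Let $g_j=x-z_j$, $\Delta_j=\sum_{i<j}\nmsq{z_{i+1}-z_i}$ and $\varrho_j=\frac12(\Delta_j+\nmsq{g_j})$. Return a pair $(g,\rho)=(g_j,\varrho_j)$, $j\in[J]$, for which $\varrho_j/\nm{g_j}$ is largest.
\end{enumerate}
\textbf{Case 2: $\kappa^2>m$.}
\begin{enumerate}
\item[1:] Set $\lambda=m/\AF^2$, $J=\lceil\kappa\sqrt{2/m}\,\rceil$, $S_j=(j+1)(j+2)/2$, and $y_0=v_0=\xi_0=0\in\R^m$.
\item[2:] For $j=1,\dots,J$, apply greedy coordinate steps to
\[
\Phi_j(\xi)=\lambda S_j\,f\Big(\frac{jy_{j-1}+2\xi}{j+2}\Big)+\frac12\nmsq{\xi-v_{j-1}},
\]
starting from $\xi_{j-1}$, until \eqref{eq:stop} holds. Call the result $\xi_j$, and set
\[
y_j=\frac{jy_{j-1}+2\xi_j}{j+2},\qquad v_j=v_{j-1}-\lambda(j+1)\nabla f(y_j).
\]
\item[3:] Return $g=A^\top y_J$ and $\rho=\inn{y_J,Ax-b}$.
\end{enumerate}
\end{algorithm}

Case 2 is an inexact accelerated proximal point iteration of the kind studied in \cite{MS,LMH,CJJS}. We claim no novelty for this ingredient, and we prove it only in the form needed here.

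\subsection{Convergence analysis}
Let $R=A^\top A(A^\top A+\hat\sigma^2I)^{-1}$. The singular value decomposition shows that
\begin{equation}\label{eq:R}
\inn{e,Re}=\min_{u\in\R^n}\big\{\hat\sigma^{-2}\nmsq{A(e-u)}+\nmsq u\big\}
=\max_{y\in\R^m}\big\{2f(0)-2f(y)-\hat\sigma^2\nmsq y\big\}.
\end{equation}

\begin{lemma}\label{lem:dir}
Algorithm \ref{alg:dir} uses $O(\min\{\kappa^2,\sqrt m\,\kappa\})$ row steps. Its output satisfies $0\ne g\in\cR$, $\rho=\inn{g,e}$ and
\[
\frac{\rho^2}{\nmsq g}\ge\frac15\inn{e,Re}.
\]
\end{lemma}

\begin{proof}
\emph{Case 1.} There are $J\le2\kappa^2$ row steps, and $\kappa^2\le\sqrt m\,\kappa$. Since $\nmsq{e-g_j}=\nmsq e-\Delta_j$, we have $\varrho_j=\inn{g_j,e}$. For $j\ge1$ we have $\Delta_j>0$, so $g_j\neq0$ and
\[
\frac{\varrho_j^2}{\nmsq{g_j}}\ge\max\Big\{\Delta_j,\frac14\nmsq{g_j}\Big\}.
\]
Each step satisfies $\nmsq{z_{i+1}-z_i}\ge\nmsq{A(e-g_i)}/\AF^2$. Hence some $i\in\{0,\dots,J-1\}$ has $\nmsq{A(e-g_i)}\le\AF^2\Delta_J/J\le\hat\sigma^2\Delta_J$. For the returned pair, \eqref{eq:R} now gives
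\[
5\frac{\rho^2}{\nmsq g}\ge\Delta_J+\nmsq{g_i}\ge\hat\sigma^{-2}\nmsq{A(e-g_i)}+\nmsq{g_i}\ge\inn{e,Re}.
\]

\emph{Case 2.} The Hessian of $\Phi_j$ is $H_j=I+\frac{2(j+1)}{j+2}\lambda G\preceq I+2\lambda G$, so $\tr H_j\le3m$. By Lemma \ref{lem:inner}, there are at most $45mJ=O(\sqrt m\,\kappa)$ coordinate steps, and $\sqrt m\,\kappa<\kappa^2$. Each of them is a row step that updates $A^\top\xi$ and $G\xi$. The vectors $A^\top y_j$ and $Gy_j$ follow by linear combination.

Fix $y\in\R^m$, and put $V_j=2\lambda S_j(f(y_j)-f(y))+\nmsq{v_j-y}$. For $j\ge1$ put
\[
\zeta_j=\xi_j-v_j=\nabla\Phi_j(\xi_j),\qquad P_j=\nmsq{\xi_j-v_{j-1}},\qquad Q_j=\lambda S_{j-1}\|y_j-y_{j-1}\|_G^2,
\]
and let $\zeta_0=0$ and $Q_0=0$. As $f$ is a convex quadratic with Hessian $G$,
\begin{align*}
f(y_j)-f(y_{j-1})&=\inn{\nabla f(y_j),y_j-y_{j-1}}-\tfrac12\|y_j-y_{j-1}\|_G^2,\\
f(y_j)-f(y)&\le\inn{\nabla f(y_j),y_j-y}.
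\end{align*}
Add these with weights $2\lambda S_{j-1}$ and $2\lambda(j+1)$. Since $S_j=S_{j-1}+j+1$ and $S_jy_j-S_{j-1}y_{j-1}=(j+1)\xi_j$, we get
\[
2\lambda S_j(f(y_j)-f(y))-2\lambda S_{j-1}(f(y_{j-1})-f(y))\le2\inn{v_{j-1}-v_j,\xi_j-y}-Q_j .
\]
The first term on the right equals $\nmsq{v_{j-1}-y}-\nmsq{v_j-y}+\nmsq{\zeta_j}-P_j$. Thus
\begin{equation}\label{eq:V}
V_j-V_{j-1}\le\nmsq{\zeta_j}-P_j-Q_j .
\end{equation}

To bound $\zeta_j$, we write $\xi_j-\xi_{j-1}$ in two ways:
\[
\xi_j-\xi_{j-1}=(\xi_j-v_{j-1})-\zeta_{j-1}=\frac{j+2}2(y_j-y_{j-1})-\frac{j-1}2(y_{j-1}-y_{j-2}),
\]
where the last term is absent for $j=1$. The first form gives $\nmsq{\xi_j-\xi_{j-1}}\le2P_j+2\nmsq{\zeta_{j-1}}$. The second gives $2\lambda\|\xi_j-\xi_{j-1}\|_G^2\le9Q_j+2Q_{j-1}$, because $(j+2)^2\le9S_{j-1}$ for $j\ge1$ and $(j-1)^2\le2S_{j-2}$ for $j\ge2$. By \eqref{eq:stop},
\[
13\nmsq{\zeta_j}\le2P_j+2\nmsq{\zeta_{j-1}}+9Q_j+2Q_{j-1}.
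\]
Summing over $j\in[J]$ yields $\sum_j\nmsq{\zeta_j}\le\sum_j(P_j+Q_j)$. So $V_J\le V_0$ by \eqref{eq:V}. Since $S_0=1$, this implies
\[
2f(0)-2f(y_J)\ge\Big(1-\frac1{S_J}\Big)\Big(2f(0)-2f(y)-\frac{\nmsq y}{\lambda(S_J-1)}\Big).
\]
Here $S_J\ge3$ and $\lambda(S_J-1)\ge\lambda J^2/2\ge\hat\sigma^{-2}$. Taking for $y$ the maximizer in \eqref{eq:R}, we find that $2f(0)-2f(y_J)\ge\frac23\inn{e,Re}>0$. In particular $g\neq0$. Finally, $\rho=\inn{y_J,Ae}=\inn{g,e}$, and
\[
\frac{\rho^2}{\nmsq g}\ge2\rho-\nmsq g=2f(0)-2f(y_J).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:acc}
Let $\ell\in[r]$, $p=\lfloor\ell/2\rfloor$, $0<\hat\sigma\le\sigma_{p+1}$ and $0<\varepsilon<1$. For every $x^{(0)}$ and every admissible choice of rows, the accelerated aGRK method reaches $\nmsq{x^{(k)}-\xs}\le\varepsilon\nmsq{x^{(0)}-\xs}$ within
\[
C\min\Big\{\frac{\AF^2}{\hat\sigma^2},\frac{\sqrt m\AF}{\hat\sigma}\Big\}
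\Big(\ell+\sum_{j=1}^p\log_+\frac{\hat\sigma^2}{\sigma_j^2}+\log\frac1\varepsilon\Big)
\]
row steps, where $C$ is an absolute constant. Given $AA^\top$ and the initial residual, it uses $O(m+n)$ amortized operations per row step and $O(\ell(m+n))$ additional storage.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dir}, Assumption \ref{ass} holds with $M=R/5$ and $N(v)^2=\inn{v,Mv}$. The eigenvalues of $M$ on $\cR$ are $\mu_j=\sigma_j^2/(5\sigma_j^2+5\hat\sigma^2)$. We have $\mu_j\ge1/10$ for $j>p$, and $\ell-p\ge\ell/2$. So Theorem \ref{thm:general} applies with $\omega=1/20$, and
\[
L(\omega)=\sum_{j=1}^\ell\log_+\frac{1+\hat\sigma^2/\sigma_j^2}{4}\le\sum_{j=1}^p\log_+\frac{\hat\sigma^2}{\sigma_j^2}.
\]
Hence $O(\ell+L(\omega)+\log\varepsilon^{-1})$ calls of Algorithm \ref{alg:dir} suffice. Lemma \ref{lem:dir} then gives the number of row steps.

Each call also provides $Ag$. By Remark \ref{rem:cost}, Steps 2--4 cost $O(\ell(m+n))$ operations per call. Since $\kappa^2\ge r-p\ge\ell/2$ and $m\ge\ell$, we have $\ell\le2\min\{\kappa^2,\sqrt m\,\kappa\}$. So the total work is $O(m+n)$ times the stated bound on the number of row steps.
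\end{proof}

\begin{remark}
For $\ell=1$ and $\hat\sigma=\sigma_1$, the second entry of the minimum is the factor of the accelerated randomized Kaczmarz method \cite{LS}. The content of the theorem is the passage from $\sigma_1$ to $\sigma_{p+1}$. The corresponding bound for conjugate gradients on the normal equations \cite{AL} has the leading factor $m\sigma_r/\sigma_{p+1}$ when counted in row operations. Our factor is no larger, since $\sqrt m\AF\le\sqrt{mr}\,\sigma_r\le m\sigma_r$.
\end{remark}

\section{Lower bounds}

The first result shows that the gain over \cite{SHZX,GMIRK} is a difference between the methods, and not only between their upper bounds.

\begin{proposition}
Let $n\ge4$, $0<\sigma<1$, $v=n^{-1/2}(1,\dots,1)^\top$, $A=I-(1-\sigma)vv^\top$, $b=0$ and $x^{(0)}=v$. Suppose that each iterate is the orthogonal projection of the previous one onto the solution set of at most $n/2$ of the equations, chosen in any way. Then
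\[
\nm{x^{(k)}-\xs}\ge1-\sigma\sqrt k .
\]
In particular, halving the error takes at least $1/(4\sigma^2)$ steps. Algorithm \ref{alg:main} with $\ell=2$ and $q=1/4$ halves it in $O(n\log(2/\sigma))$ steps.
\end{proposition}

\begin{proof}
Here $\xs=0$. Each step has the form $A^\top y$, where $y$ has at most $n/2$ nonzero entries. Thus $\inn{v,y}^2\le\nmsq y/2$, and
\[
\nmsq{A^\top y}=\nmsq y-(1-\sigma^2)\inn{v,y}^2\ge\inn{v,y}^2 .
\]
It follows that $|\inn{v,A^\top y}|=\sigma|\inn{v,y}|\le\sigma\nm{A^\top y}$. The squared step lengths sum to at most $E_0=1$. The Cauchy--Schwarz inequality then gives $\inn{v,x^{(k)}}\ge1-\sigma\sqrt k$.

The singular values of $A$ are $\sigma,1,\dots,1$. So $\AF^2\le n$, $\bar\sigma_2^2\ge1/2$ and $\Lambda_2\le2\log(1/\sigma)$, and the last claim follows from \eqref{eq:complexity}.
\end{proof}

The second result limits what any use of $\ell$ stored vectors can achieve if only the greedy inequality is known. The directions in it need not be rows of $A$. The construction is in the spirit of Knyazev and Lashuk \cite{KnL}.

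\begin{proposition}\label{prop:memory}
Let $\ell+2\le r$, and let $e^{(0)}\neq0$ lie in the span $\mathcal V$ of the right singular vectors for $\sigma_1,\dots,\sigma_{\ell+2}$. Consider Step 2 of Algorithm \ref{alg:main} with any rule that chooses, from the past, a subspace $\cU_k\perp e^{(k)}$ of dimension at most $\ell$. Then there are directions $g^{(k)}$ that satisfy Assumption \ref{ass} with $N(v)=\nm{Av}/\AF$ and for which
\[
E_k=\Big(1-\frac{\sigma_{\ell+2}^2}{\AF^2}\Big)^kE_0\qquad\text{for all }k\ge0 .
\]
\end{proposition}

\begin{proof}
Put $\mu=\sigma_{\ell+2}^2/\AF^2<1$, and suppose that $0\neq e^{(k)}\in\mathcal V$. Since $\dim\mathcal V=\ell+2$, some unit vector $z\in\mathcal V$ is orthogonal to both $\cU_k$ and $e^{(k)}$. Let
\[
g^{(k)}=\sqrt\mu\,\frac{e^{(k)}}{\nm{e^{(k)}}}+\sqrt{1-\mu}\,z .
\]
This is a unit vector in $\mathcal V\cap\cU_k^\perp$, and $\rho_k^2=\mu E_k\ge N(e^{(k)})^2$. Hence $d^{(k)}=g^{(k)}$, $e^{(k+1)}\in\mathcal V$ and $E_{k+1}=(1-\mu)E_k$.
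\end{proof}

In this model, therefore, a rate of order $\sigma_{p+1}^2/\AF^2$ that does not depend on $\sigma_1,\dots,\sigma_p$ requires at least $p-1$ stored vectors. By \eqref{eq:order}, Algorithm \ref{alg:main} attains it with $2p$.

\section{Concluding remarks}
With anchored momentum, the GRK method keeps the estimate of \cite{SHZX}, and its deterministic rate is set by the mean of the $\ell$ smallest squared singular values. This gives a momentum variant that learns its coefficients from the iterates and is provably faster than GRK on nearly singular systems. The same rule improves the accelerated row-action rate.

The results have limits. If the $\ell$ smallest singular values are all equal, Theorem \ref{thm:main} gives nothing beyond \eqref{eq:source}. The constant $c_q$ has not been optimized and grows quickly as $q\to1$. The analysis assumes exact arithmetic, and we report no numerical experiments. It would be useful to know how the orthogonality relations \eqref{eq:inv} behave under rounding, and whether the gap between $\bar\sigma_\ell$ in Theorem \ref{thm:main} and $\sigma_{\ell+2}$ in Proposition \ref{prop:memory} can be closed.

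\end{document}
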